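# Obtaining Game-Stationary Points without Knowing Which Variables Maximize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game stationarity for an unconstrained minimax problem is the equation $\nabla F=0$, which does not mention how the variables are split between the players. Known dimension-free guarantees that avoid using the split rely on a quadratic objective or on nondegeneracy, such as an inverse-Lipschitz gradient. We show that convexity–concavity alone suffices. A fixed linear recursion with power-law memory solves convex–concave problems whose minimizing and maximizing subspaces are unknown. After $T$ iterations its duality gap is $\widetilde O(T^{-1/3})$ for smooth objectives, and $\widetilde O(T^{-1/6})$ for nonsmooth objectives with stochastic subgradients. For $\ell$-weakly convex, $\mu$-strongly concave objectives we then locate the point at which knowledge of the split becomes essential. If $\ell<\mu$, the regularized gap penalty of Dong, Yao and Zhang, taken in all variables, finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ queries. If $\ell>\mu$, every deterministic method needs $\exp(\epsilon^{-\Omega(1)})$ queries in the worst case, although $O(\epsilon^{-2})$ suffice once the split is revealed.

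## 1 Introduction

A minimax problem consists of an objective and a division of its variables between two players. Let $\mathbb R^n=X\oplus Y$ be an orthogonal decomposition with projectors $\Pi_X,\Pi_Y$, and consider
$$
\min_{x\in X}\ \max_{y\in Y}\ F(x+y). \tag{1}
$$
Standard algorithms follow the signed gradient $J\nabla F$, where $J:=\Pi_X-\Pi_Y$. They solve convex–concave instances at rate $O(1/T)$ in the smooth case [9] and $O(1/\sqrt T)$ in the nonsmooth stochastic case [10]. They solve smooth nonconvex–strongly concave instances with $O(\epsilon^{-2})$ queries [11]. None of these bounds depends on the dimension.

The usual first-order target is an *$\epsilon$-game-stationary point*:
$$
\|\nabla F(z)\|\le\epsilon. \tag{2}
$$
Unlike the algorithms, condition (2) does not involve $J$. We therefore study (1) with an *unknown split*. The algorithm may query values and gradients of $F$, but it is not told $X$, $Y$ or their dimensions. This covers an unlabeled partition of the coordinates and any rotation of one. The algorithm then cannot tell which part of a gradient it should follow and which part it should oppose.

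### 1.1 Literature review

Our starting point is the work of Dong, Yao and Zhang [1]. They enforce stationarity of the max-player through a regularized gap, which is a smooth substitute for the squared gradient norm. In their experiments the max-player's block has both convex and concave directions, mixed by a random rotation. The gap handles these directions without being told which are which. Their analysis requires a local inverse-Lipschitz condition on the gradient of that block.

Other methods that ignore the split also rely on nondegeneracy. Descent on $\|\nabla F\|^2$ converges linearly when the Hessian is uniformly nonsingular and Lipschitz and the gradient is bounded [2]. Such methods can be accelerated locally [3]. Su, Zhang and Zhao [4] study first-order methods for general uniformly nondegenerate objectives. For quadratics, MINRES [5] also handles consistent singular systems. Unknown orthogonal decompositions appear in [6], for sums of noninteracting strongly convex functions.

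These results do not cover merely convex–concave functions. Such a function can be affine on a large region, where residual-based merit functions are constant. The usual remedy is to add a small multiple of $\|x\|^2-\|y\|^2$, but this requires the split.

At the other extreme, general nonconvex–nonconcave problems need exponentially many queries even when the split is known [7]. That result does not say what the split is worth in classes that are otherwise easy. This leaves the following question.

> *Can a first-order method solve a minimax problem at a dimension-free rate without knowing which variables belong to which player, and without a nondegeneracy assumption?*

The answer is yes for convex–concave problems. It remains yes while the nonconvexity of the min-player is smaller than the strong concavity of the max-player. Beyond that threshold, no deterministic method has a polynomial rate.

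### 1.2 Our contributions

**Summary of contributions.** First, we give a method for convex–concave problems with an unknown split. It covers smooth, nonsmooth and stochastic oracles (Theorems 3.2 and 3.3). To our knowledge, no dimension-free bound was previously known in any of these settings. Second, we show that the penalty of [1] is exact without the split when its parameter lies in an explicit window (Theorem 4.1). Third, we prove exponential lower bounds beyond the point where this window closes (Theorem 4.3).

**Our formulation.** We encode two query points in one complex vector $\zeta=a+ib\in\mathbb C^n$:
$$
u=a+\frac{b}{\sqrt3},\qquad v=a-\frac{b}{\sqrt3}.
$$
Given gradients $g_u,g_v$ at these points, define the *two-point field*
$$
A(\zeta):=\frac{\sqrt3}{2}(g_u-g_v)-\frac i2(g_u+g_v). \tag{3}
$$
Let $c_0=1$ and $c_j=c_{j-1}(j-1+\alpha)/j$. These are the Taylor coefficients of $(1-q)^{-\alpha}$, and they decay like $j^{\alpha-1}$. Our basic iteration is
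$$
\zeta_t=z^0-\eta\sum_{j=1}^{t-1}c_{t-j}\,A(\zeta_j), \tag{4}
$$
with $\alpha$ slightly below $1/3$.

**Convergence without the split.** The field $A$ satisfies a Minty inequality after a rotation by $-\pi/3$ on $X$ and by $+\pi/3$ on $Y$. Thus an unknown *sign* has become an unknown *acute angle*. The weights $c_j$ introduce a phase shift of at most $\alpha\pi/2$. When $\alpha<1/3$ the two angles sum to less than $\pi/2$, so one energy estimate holds for every split.

The ingredients have classical antecedents. We use the saddle-function inequalities of Rockafellar [12] and sum them around a triangle. The link between three-point monotonicity and angle bounds goes back to Asplund [13] and Brézis and Browder [14]. The energy estimate follows the passivity method of Zames [15], the weights are those of discrete fractional integration [16], and the smooth variant uses an extragradient step [8]. What we add is the field (3) and the observation that these tools eliminate $J$.

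**The threshold beyond convexity.** Suppose $F$ is $L$-smooth, $\ell$-weakly convex along $X$ and $\mu$-strongly concave along $Y$. We take the gap of [1] in *all* variables. The resulting penalty is exact for
$$
1+\frac{2L}{\mu}<\rho<1+\frac{2L}{\ell}. \tag{5}
$$
This interval is nonempty exactly when $\ell<\mu$. For every $\ell>\mu$, we show that hiding the split raises the deterministic complexity from polynomial to exponential.

## 2 Setup and the two-point field

Norms are Euclidean. On $\mathbb C^n$ we use the real inner product $\langle\zeta,\zeta'\rangle=\operatorname{Re}\sum_k\overline{\zeta_k}\zeta_k'$, and real matrices act complex-linearly. For a real vector $z$ we write $z=x+y$ with $x\in X$ and $y\in Y$.

**Assumption 1 (Convexity–concavity with an unknown split).** The function $F:\mathbb R^n\to\mathbb R$ is convex on every translate of $X$ and concave on every translate of $Y=X^\perp$. It has a saddle point $z^\star$ with $\|z^\star-z^0\|<R$, where $z^0$ and $R$ are known.

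A *subgradient* at $z=x+y$ is a vector $g$ such that, for all $x'\in X$ and $y'\in Y$,
$$
F(x'+y)\ge F(z)+\langle g,x'-x\rangle,\qquad F(x+y')\le F(z)+\langle g,y'-y\rangle. \tag{6}
$$
If $F$ is differentiable, this means $g=\nabla F(z)$. The zero vector is a subgradient at $z^\star$. In addition to (2), we use the standard restricted duality gap (cf. [17]):
$$
\operatorname{Gap}(\bar x+\bar y):=\max_{\|x+y-z^0\|\le R}\ \bigl\{F(\bar x+y)-F(x+\bar y)\bigr\}.
$$
The algorithm cannot evaluate this quantity, but it can make it small.

Define the unitary matrix
$$
U:=\tfrac12\bigl(I-i\sqrt3\,J\bigr)=e^{-i\pi/3}\,\Pi_X+e^{i\pi/3}\,\Pi_Y .
$$
It is used only in the analysis.

**Lemma 2.1.** Under Assumption 1, the following hold for every $\zeta\in\mathbb C^n$ and every choice of subgradients in (3).

(i) $\langle A(\zeta),U(\zeta-z^\star)\rangle\ge0$.

(ii) If $\operatorname{Re}\zeta=\bar x+\bar y$, then for every real $z=x+y$,
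$$
F(\bar x+y)-F(x+\bar y)\le\langle A(\zeta),-iJ(\zeta-z)\rangle .
$$

(iii) We have
$$
\tfrac12\bigl(\|g_u\|^2+\|g_v\|^2\bigr)\le\|A(\zeta)\|^2\le\tfrac32\bigl(\|g_u\|^2+\|g_v\|^2\bigr).
$$
If $\nabla F$ is $L$-Lipschitz, then $A$ is $2L$-Lipschitz.

The proof is in Appendix A.1. Part (i) comes from summing (6) around the triangle with vertices $z^\star,v,u$.

We next record the properties of the weights. Fix an integer $T\ge21$ and set
$$
\theta:=\frac1{\ln T}\in\Bigl(0,\frac13\Bigr),\qquad \alpha:=\frac13-\theta,\qquad\text{so that}\quad T^{-\alpha}=e\,T^{-1/3}.
$$
For arbitrary $A_1,\dots,A_T\in\mathbb C^n$, define
$$
S_t:=\sum_{j=1}^tc_{t-j}A_j,\qquad
\mathcal E:=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\omega}|^{-\alpha}\,\Bigl\|\sum_{t=1}^TA_te^{it\omega}\Bigr\|^2d\omega .
$$
Unless stated otherwise, sums over $t$ run from $1$ to $T$.

**Lemma 2.2.** The following statements hold.

(i) $\sum_t\|A_t\|^2\le\frac43\mathcal E$ and $\|\sum_tA_t\|^2\le4T^{1-\alpha}\mathcal E$.

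(ii) $|\sum_t\langle A_t,WS_t\rangle|\le\mathcal E$ for every unitary matrix $W$.

(iii) $\sum_t\langle A_t,US_t\rangle\ge\theta\mathcal E$.

The proof uses Parseval's identity and is given in Appendix A.2. The next example shows why the gap penalty alone does not answer our question.

**Example 2.3.** Let $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-\frac12$ otherwise. The function $F(x,y)=H(x)-H(y)$ is $1$-smooth and convex–concave, and its only saddle point is the origin. On $\{x,y\ge2\}$ the all-variable gap $\mathcal G$, defined in (10) below, is constant. Gradient descent on $\mathcal G$ therefore does not move from this region. For every $\rho$, fixed-step descent on $F+\rho\mathcal G$ sends $y$ to $+\infty$. The results of Section 3 apply to this function and to all its rotations.

## 3 Dimension-free complexity for convex–concave problems

### 3.1 From the rotated inequality to the duality gap

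Both of our methods have the form
$$
\zeta_t=z^0-\eta S_t+\eta E_t \tag{7}
$$
for suitable error vectors $E_t$. Put
$$
\Lambda:=RT^{(1-\alpha)/2},\qquad V:=\sum_t\|A_t\|\,\|E_t\|.
$$

**Proposition 3.1.** If (7) holds and $\|z-z^0\|\le R$, then
$$
\sum_t\langle A_t,U(\zeta_t-z)\rangle\le2\Lambda\sqrt{\mathcal E}-\eta\theta\mathcal E+\eta V, \tag{8}
$$
$$
\sum_t\langle A_t,-iJ(\zeta_t-z)\rangle\le2\Lambda\sqrt{\mathcal E}+\eta\mathcal E+\eta V. \tag{9}
$$

*Proof.* For any unitary $W$, equation (7) gives
$$
\sum_t\langle A_t,W(\zeta_t-z)\rangle\le R\,\Bigl\|\sum_tA_t\Bigr\|-\eta\sum_t\langle A_t,WS_t\rangle+\eta V .
$$
Apply Lemma 2.2 with $W=U$ and with $W=-iJ$. ∎

When $A_t=A(\zeta_t)$ and $z=z^\star$, the left side of (8) is nonnegative. This bounds $\mathcal E$, and (9) then bounds the duality gap.

### 3.2 Smooth objectives

For $t=1,\dots,T$, compute
$$
\xi_t=z^0-\eta\sum_{j<t}c_{t-j}A_j,\qquad \zeta_t=\xi_t-\eta A(\xi_t),\qquad A_t=A(\zeta_t).
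$$
This uses $4T$ gradients and no function values. Let $\bar z:=\frac1T\sum_t\operatorname{Re}\zeta_t$, and let $\hat z$ be the queried point with the smallest gradient norm.

**Theorem 3.2.** Suppose Assumption 1 holds and $\nabla F$ is $L$-Lipschitz. With $\eta=\theta/(6L)$,
$$
\operatorname{Gap}(\bar z)\le\frac{348\,LR^2\ln^3T}{T^{1/3}},\qquad
\|\nabla F(\hat z)\|\le\frac{46\,LR\ln^2T}{T^{1/6}} .
$$
In particular, $\widetilde O((LR^2/\epsilon)^3)$ gradients give duality gap at most $\epsilon$, and $\widetilde O((LR/\epsilon)^6)$ gradients give an $\epsilon$-game-stationary point.

The proof, in Appendix A.3, shows that the extragradient step makes $V\le\theta\mathcal E/2$.

### 3.3 Nonsmooth objectives and stochastic subgradients

The argument does not estimate Hessian–vector products, so it survives the loss of smoothness.

**Assumption 2 (Stochastic subgradients).** Conditionally on the past, the oracle's answer at a query point has mean equal to a subgradient at that point, and has second moment at most $G^2$.

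**Theorem 3.3.** Suppose Assumptions 1 and 2 hold. Run (4) for $T$ iterations, using the oracle's answers in (3), with $\eta=R/(G\sqrt\theta\,T^{\alpha/2})$. Then $\bar z=\frac1T\sum_t\operatorname{Re}\zeta_t$ satisfies
$$
\mathbb E\operatorname{Gap}(\bar z)\le\frac{38\,GR\ln^{3/2}T}{T^{1/6}} .
$$

The proof is also in Appendix A.3.

**Remark 3.4 (Exponents).** We do not claim that these exponents are optimal. With a known split, the optimal smooth rate is $1/T$ [9, 18]. Whether hiding the split costs a polynomial factor in the convex–concave case remains open.

## 4 The threshold for nonconvex problems

Let $\mathcal H(L,\ell,\mu,\Delta)$, with $\ell\ge0$ and $0<\mu\le L$, be the class of functions on Euclidean spaces of any dimension that satisfy the following assumption. The four constants are known to the algorithm.

**Assumption 3 (Weak convexity and strong concavity).** The gradient of $F$ is $L$-Lipschitz. For some unknown orthogonal split, $F+\frac\ell2\|\cdot\|^2$ is convex along $X$ and $F+\frac\mu2\|\cdot\|^2$ is concave along $Y$. Moreover,
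$$
F(0)-F_*+\frac{\|\nabla F(0)\|^2}{\mu}\le\Delta,\qquad F_*:=\inf_{x\in X}\max_{y\in Y}F(x+y).
$$

### 4.1 A window of exact penalty parameters

We apply the construction of [1] to the whole vector $z$, with proximal parameter $2L$:
$$
\mathcal G(z):=\max_{v\in\mathbb R^n}\bigl\{F(v)-L\|v-z\|^2\bigr\}-F(z),\qquad P_\rho:=F+\rho\,\mathcal G. \tag{10}
$$
Let $w(z)$ be the unique maximizer. By [1, Lemma 2.1],
$$
\nabla F(w)=2L(w-z),\qquad \nabla\mathcal G(z)=\nabla F(w)-\nabla F(z),\qquad \mathcal G(z)\le\frac{\|\nabla F(z)\|^2}{2L}. \tag{11}
$$

**Theorem 4.1.** Suppose Assumption 3 holds with $\ell<\mu$. Choose $\sigma\in(\ell,\mu)$ and set
$$
\rho=1+\frac{2L}{\sigma},\qquad \gamma=\min\{\sigma-\ell,\ \mu-\sigma\}.
$$
Then for every $z$,
$$
P_\rho(z)\ge F_*,\qquad \|\nabla F(z)\|\le\frac{3\sigma}{2\gamma}\,\|\nabla P_\rho(z)\| .
$$

These values of $\rho$ form the window (5). Its lower end keeps the penalty bounded below. Its upper end excludes spurious stationary points caused by negative curvature along $X$.

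**Corollary 4.2.** If $\ell<\mu$, inexact gradient descent on $P_\rho$ with $\sigma=(\ell+\mu)/2$ finds an $\epsilon$-game-stationary point using
$$
O\!\left(\Bigl(1+\frac{L^2\mu\Delta}{(\mu-\ell)^2\epsilon^2}\Bigr)\log\frac{6L}{\mu-\ell}\right)
$$
gradient evaluations.

Both statements are proved in Appendix A.4.

### 4.2 Lower bounds beyond the window

With a known split, the class $\mathcal H$ has complexity $O(\epsilon^{-2})$ for every $\ell$. With an unknown split, the condition in Corollary 4.2 cannot be relaxed to any $\ell>\mu$. Below, a query returns both the value and the gradient.

**Theorem 4.3.** There is an absolute constant $c>0$ with the following properties.

(i) Let $\ell>\mu$ and $L\ge3\mu$, and let $\mu\Delta/\epsilon^2$ be sufficiently large in terms of $\ell/\mu$. Every deterministic algorithm that finds $\epsilon$-game-stationary points on $\mathcal H(L,\ell,\mu,\Delta)$ needs at least
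$$
\exp\bigl((\mu\Delta/\epsilon^2)^c\bigr)
$$
queries in the worst case.

(ii) Let $\ell\ge11\mu$, $L\ge14\mu$ and $\mu\Delta\ge4\epsilon^2$. For every $n\ge2$ there is a distribution on $n$-dimensional members of the class, all with $\dim X=1$, on which any randomized algorithm making $N$ queries succeeds with probability at most $2(N+1)e^{-c(n-1)}$.

The proof is in Appendix A.5. Part (i) reduces from the lower bound of [7], and its instances have dimension comparable to the number of queries. Part (ii) is self-contained and rules out every dimension-free bound, even at constant accuracy. Both parts hide directions from the algorithm in the standard way [19].

**Remark 4.4 (Remaining cases).** Section 3 treats the boundary point $\ell=\mu=0$. We do not settle the boundary ray $\ell=\mu>0$, or the randomized complexity for $\mu<\ell<11\mu$.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $g_z,g_{z'}$ be subgradients at $z=x+y$ and $z'=x'+y'$. Bound $F(x'+y)$ from below using (6) at $z$, and from above using (6) at $z'$. This gives
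$$
F(z)-F(z')\le\langle\Pi_Xg_z+\Pi_Yg_{z'},\,z-z'\rangle. \tag{12}
$$
Adding (12) to the same inequality with $z$ and $z'$ exchanged yields
$$
\langle J(g_z-g_{z'}),z-z'\rangle\ge0. \tag{13}
$$

Write $\delta=b/\sqrt3$, $g=(g_u+g_v)/2$ and $h=(g_u-g_v)/2$. Then $u=a+\delta$, $v=a-\delta$ and $A(\zeta)=\sqrt3h-ig$. For real $z$,
$$
\langle A(\zeta),\zeta-z\rangle=\sqrt3\,\bigl(\langle h,a-z\rangle-\langle g,\delta\rangle\bigr), \tag{14}
$$
$$
\langle A(\zeta),-iJ(\zeta-z)\rangle=\langle Jg,a-z\rangle+3\langle Jh,\delta\rangle. \tag{15}
$$

(i) Translate so that $z^\star=0$. Sum (12) over the ordered pairs $(z^\star,v)$, $(v,u)$ and $(u,z^\star)$, using the zero subgradient at $z^\star$. The function values cancel, leaving
$$
0\le\bigl[\langle\Pi_Xg_v,v-u\rangle+\langle\Pi_Xg_u,u\rangle\bigr]+\bigl[\langle\Pi_Yg_u,v-u\rangle-\langle\Pi_Yg_v,v\rangle\bigr].
$$
With all vectors projected on $X$, the first bracket is
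$$
\langle h,a\rangle-\langle g,\delta\rangle+\langle g,a\rangle+3\langle h,\delta\rangle .
$$
With all vectors projected on $Y$, the second bracket is
$$
\langle h,a\rangle-\langle g,\delta\rangle-\langle g,a\rangle-3\langle h,\delta\rangle .
$$
Hence
$$
\langle h,a\rangle-\langle g,\delta\rangle+\langle Jg,a\rangle+3\langle Jh,\delta\rangle\ge0 .
$$
By (14) and (15), $\langle A(\zeta),U\zeta\rangle$ equals $\sqrt3/2$ times this expression.

(ii) Fix $z=x+y$. The function $\psi(x'+y'):=F(x'+y)-F(x+y')$ is convex. By (6),
$$
\psi(u)\le\langle Jg_u,u-z\rangle,\qquad \psi(v)\le\langle Jg_v,v-z\rangle .
$$
Averaging gives $\psi(a)\le\langle Jg,a-z\rangle+\langle Jh,\delta\rangle$. Since $\langle Jh,\delta\rangle\ge0$ by (13), the claim follows from (15).

(iii) We have $\|A(\zeta)\|^2=\|g\|^2+3\|h\|^2$ and $\|g_u\|^2+\|g_v\|^2=2(\|g\|^2+\|h\|^2)$. This proves both bounds. Applying the upper bound to differences gives
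$$
\|A(\zeta)-A(\zeta')\|^2\le\tfrac32L^2\bigl(\|u-u'\|^2+\|v-v'\|^2\bigr)\le3L^2\|\zeta-\zeta'\|^2 .\qquad∎
$$

### A.2 Proof of Lemma 2.2

Write $\widehat A(\omega)=\sum_tA_te^{it\omega}$ and $k(\omega)=(1-e^{i\omega})^{-\alpha}$, using the principal branch. Since $\alpha<1/2$, the sequence $(c_j)$ is square summable, and its Fourier series is $k$. Since $1-e^{i\omega}$ lies in the right half-plane, for $0<|\omega|\le\pi$ we have
$$
|\arg k|\le\frac{\alpha\pi}{2},\qquad |k|\ge2^{-1/3}>\frac34,\qquad |k|^{-1}\le|\omega|^\alpha .
$$

(i) The first bound follows from Parseval's identity and $|k|\ge3/4$. For the second, let $D(\omega)=\sum_te^{it\omega}$, so that $|D(\omega)|\le\min\{T,\pi/|\omega|\}$. We have $\sum_tA_t=\frac1{2\pi}\int\widehat A\,\overline D\,d\omega$. The Cauchy–Schwarz inequality with weight $|k|$ gives
$$
\Bigl\|\sum_tA_t\Bigr\|^2\le\frac{\mathcal E}{\pi}\int_0^\infty\min\{T,\pi/\omega\}^2\,\omega^\alpha\,d\omega
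=\frac{2\pi^\alpha}{1-\alpha^2}\,T^{1-\alpha}\mathcal E\le4T^{1-\alpha}\mathcal E .
$$

(ii) Extend $(A_t)$ by zero outside $\{1,\dots,T\}$. Its convolution with $(c_j)$ agrees with $S_t$ on $\{1,\dots,T\}$. Parseval's identity therefore gives, for every complex matrix $W$,
$$
\sum_t\langle A_t,WS_t\rangle=\frac1{2\pi}\int_{-\pi}^\pi\langle\widehat A,\,kW\widehat A\rangle\,d\omega. \tag{16}
$$
If $W$ is unitary, the integrand has absolute value at most $|k|\,\|\widehat A\|^2$.

(iii) For $W=U$, the integrand in (16) equals
$$
\operatorname{Re}(e^{-i\pi/3}k)\,\|\Pi_X\widehat A\|^2+\operatorname{Re}(e^{i\pi/3}k)\,\|\Pi_Y\widehat A\|^2 .
$$
Both coefficients are at least
$$
|k|\cos\Bigl(\frac\pi3+\frac{\alpha\pi}2\Bigr)=|k|\sin\frac{\pi\theta}2\ge\theta|k| .\qquad∎
$$

### A.3 Proofs of the complexity theorems

#### A.3.1 Proof of Theorem 3.2

Equation (7) holds with $E_t=A_t-A(\xi_t)$. By Lemma 2.1(iii),
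$$
\|E_t\|\le2L\eta\,\|A(\xi_t)\|\le\frac\theta3\bigl(\|A_t\|+\|E_t\|\bigr).
$$
Since $\theta\le1/3$, this gives $\|E_t\|\le\frac{3\theta}8\|A_t\|$. Lemma 2.2(i) then gives $V\le\theta\mathcal E/2$.

Combining Lemma 2.1(i) with (8) at $z=z^\star$, we obtain $0\le2\Lambda\sqrt{\mathcal E}-\eta\theta\mathcal E/2$. Thus
$$
\sqrt{\mathcal E}\le\frac{4\Lambda}{\eta\theta}=\frac{24L\Lambda}{\theta^2}. \tag{17}
$$
By Lemmas 2.1(iii) and 2.2(i),
$$
\|\nabla F(\hat z)\|\le\min_t\|A_t\|\le\sqrt{\frac{4\mathcal E}{3T}}\le\frac{16\sqrt3\,LR}{\theta^2T^{\alpha/2}} .
$$

For the duality gap, use the convexity of $\psi$ from Appendix A.1, followed by Lemma 2.1(ii), (9) and (17):
$$
T\operatorname{Gap}(\bar z)\le2\Lambda\sqrt{\mathcal E}+\frac76\eta\mathcal E
\le\Bigl(8\theta+\frac{56}3\Bigr)\frac{\Lambda^2}{\eta\theta^2}\le\frac{128\,LR^2T^{1-\alpha}}{\theta^3}.
$$
Substituting $T^{-\alpha}=eT^{-1/3}$ and $\theta=1/\ln T$ proves both estimates. ∎

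#### A.3.2 Proof of Theorem 3.3

Let $A_t$ be the field (3) computed from the oracle's answers at $\zeta_t$. Let $\bar A_t$ be its expectation given the preceding iterations. Subgradients at a point form a closed convex set, so Lemma 2.1 applies to $\bar A_t$.

Equation (7) holds with $E_t=A_t$, and $\mathbb EV=\sum_t\mathbb E\|A_t\|^2\le3G^2T$. In particular $\mathbb E\mathcal E$ is finite. Our choice of $\eta$ gives
$$
\frac{\Lambda^2}{\eta\theta^2}=\frac{\eta G^2T}{\theta}=B,\qquad\text{where } B:=GR\,T^{1-\alpha/2}\theta^{-3/2}.
$$

The point $\zeta_t$ is determined by the preceding iterations. Hence the left side of (8) at $z=z^\star$ has nonnegative expectation. Using $2\Lambda\sqrt{\mathcal E}\le\eta\theta\mathcal E/2+2\Lambda^2/(\eta\theta)$, we find
$$
\eta\,\mathbb E\mathcal E\le\frac{4\Lambda^2}{\eta\theta^2}+\frac{6\eta G^2T}{\theta}=10B .
$$

By convexity and Lemma 2.1(ii),
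$$
T\operatorname{Gap}(\bar z)\le\max_{\|z-z^0\|\le R}\ \sum_t\langle\bar A_t,-iJ(\zeta_t-z)\rangle .
$$
This maximum exceeds the corresponding one with $A_t$ in place of $\bar A_t$ by at most
$$
\sum_t\langle\bar A_t-A_t,-iJ(\zeta_t-z^0)\rangle+R\,\Bigl\|\sum_t(\bar A_t-A_t)\Bigr\| .
$$
The first term has mean zero. By orthogonality of martingale differences, the second has mean at most $GR\sqrt{3T}\le B$.

Now apply (9) with $2\Lambda\sqrt{\mathcal E}\le\Lambda^2/\eta+\eta\mathcal E$. This gives
$$
T\,\mathbb E\operatorname{Gap}(\bar z)\le\theta^2B+20B+3\theta B+B\le23B .
$$
The result follows because $23\sqrt e<38$. ∎

### A.4 Proofs for the gap penalty

#### A.4.1 Proof of Theorem 4.1

Let $z^+$ maximize $F$ on $z+Y$, so that $F(z^+)\ge F_*$. Put $t=1/\rho$ and take $v=z+t(z^+-z)$ in (10). Strong concavity gives
$$
\mathcal G(z)\ge t\bigl(F(z^+)-F(z)\bigr)+\Bigl(\frac\mu2t(1-t)-Lt^2\Bigr)\|z^+-z\|^2 .
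$$
The last coefficient is nonnegative because $\mu(\rho-1)\ge2L$. Hence $P_\rho(z)\ge F(z^+)\ge F_*$.

Next, (11) and $2L=(\rho-1)\sigma$ give
$$
\nabla P_\rho(z)=(\rho-1)\bigl[\nabla F(w)-\nabla F(z)+\sigma(w-z)\bigr].
$$
The function $F(z)+\frac\sigma2\|z\|^2-\frac\gamma2\langle Jz,z\rangle$ is convex along $X$ and concave along $Y$. Applying (13) to it shows that the bracket has norm at least $\gamma\|w-z\|$. Therefore
$$
\|\nabla P_\rho(z)\|\ge(\rho-1)\gamma\,\|w-z\|=\frac{2L\gamma}{\sigma}\|w-z\|. \tag{18}
$$
Finally, $\|\nabla F(z)\|\le\|\nabla F(w)\|+L\|w-z\|=3L\|w-z\|$. ∎

#### A.4.2 Proof of Corollary 4.2

Here $\gamma=(\mu-\ell)/2$, $\mu/2\le\sigma\le\mu$ and $3\le\rho\le3L/\sigma$. The point $w(z)$ is the fixed point of the $\frac12$-contraction $v\mapsto z+\nabla F(v)/(2L)$. Thus $w$ is $2$-Lipschitz, and $\nabla P_\rho=\rho\nabla F(w)-(\rho-1)\nabla F$ is Lipschitz with constant $L_\rho:=3\rho L$.

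Run the contraction from $v=z$ for $\lceil\log_2(3L/\gamma)\rceil$ steps, and use the result in place of $w$. By (18), the resulting gradient estimate $\tilde g$ satisfies
$$
\|\tilde g-\nabla P_\rho(z)\|\le\frac{\rho\gamma}3\|w-z\|\le\frac12\|\nabla P_\rho(z)\| .
$$
By the descent lemma and Theorem 4.1, the step $z\mapsto z-\tilde g/L_\rho$ decreases $P_\rho$ by at least
$$
\frac{\|\nabla P_\rho(z)\|^2-\|\tilde g-\nabla P_\rho(z)\|^2}{2L_\rho}\ge\frac{3\|\nabla P_\rho(z)\|^2}{8L_\rho}\ge\frac{\gamma^2\|\nabla F(z)\|^2}{54L^2\sigma}.
$$

It remains to bound the initial value. Strong concavity gives $F_*\le F(0)+\|\nabla F(0)\|^2/(2\mu)$, so $\|\nabla F(0)\|^2\le2\mu\Delta$. By (11),
$$
P_\rho(0)-F_*\le F(0)-F_*+\frac{3\|\nabla F(0)\|^2}{\mu}\le5\Delta .
$$
Starting from $0$, at most $270L^2\sigma\Delta/(\gamma^2\epsilon^2)$ iterates can therefore violate (2). ∎

### A.5 Proof of Theorem 4.3

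For $p,q>0$, replacing $F(z)$ by $(p^2/q)F(qz/p)$ multiplies $L,\ell,\mu$ by $q$, gradient norms by $p$, and $\Delta$ by $p^2/q$. The complexity therefore depends only on $L/\mu$, $\ell/\mu$ and $\mu\Delta/\epsilon^2$, and it is nondecreasing in each.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Below, $C$ denotes an absolute constant.

#### A.5.1 Proof of part (i)

We use the following result.

**Theorem [7, Theorem 6.1].** There are constants $b_1,b_2>0$ such that the following holds for all large $d$. Consider functions $f:[0,1]^{2d}\to[-1,1]$ for which $f$ and $\nabla f$ are $1$-Lipschitz. Put $q_j=\partial_jf$ for $j\le d$ and $q_j=-\partial_jf$ for $j>d$. In the worst case, a deterministic algorithm needs at least $2^{d^{b_2}}$ queries to find a point $p$ with
$$
-q_j(p)\,(p_j'-p_j)\le\epsilon_0:=d^{-b_1}\qquad\text{for all }j\text{ and all }p_j'\in[0,1]. \tag{19}
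$$

Normalize $\mu=1$ and set
$$
\beta=\min\Bigl\{\frac16,\frac{\ell-1}4\Bigr\},\qquad m=1+2\beta,\qquad \lambda=\frac{\beta\epsilon_0}6,\qquad \epsilon=\frac\lambda2 .
$$

**Step 1: A planar function.** For $K\ge1$ and $\varrho=\sqrt{s^2+r^2}$, let
$$
a(\varrho)=\lambda+(2m-\lambda)\,\chi\Bigl(\frac{\ln\varrho}K\Bigr),\qquad
Q(s,r)=-\frac{a(\varrho)}2s^2-\frac{2m-a(\varrho)}2r^2,
$$
with $a(0)=\lambda$. As a function of $(s,r)$, $a$ has gradient norm at most $C/(K\varrho)$ and Hessian norm at most $C/(K\varrho^2)$. We can therefore choose $K$, depending only on $\beta$, so that
$$
\bigl\|\nabla^2Q+\operatorname{diag}(a,\,2m-a)\bigr\|\le\beta\quad\text{everywhere}.
$$
Along both unit directions $(1,\pm1)/\sqrt2$, the curvature of $Q$ then lies in $[-m-\beta,-m+\beta]$.

The function $Q$ is even in $r$. Moreover, $Q(0,r)$ vanishes for $|r|\ge e^K$, so $Q(0,r)\ge-me^{2K}$ for all $r$.

**Step 2: The instance.** Let
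$$
\tau(s)=\int_{-\infty}^s\max\{1-|t|,0\}\,dt\in[0,1],
$$
applied coordinatewise to vectors. Both $\tau$ and $\tau'$ are $1$-Lipschitz, so $f\circ\tau$ has a $2$-Lipschitz gradient.

Given a query budget $N$, take orthonormal vectors $\nu_1,\dots,\nu_d\in\mathbb R^{N+d+1}$. For $s\in\mathbb R^{2d}$ and $t\in\mathbb R^{N+d+1}$, define
$$
F(s,t)=\frac\beta2f(\tau(s))+\frac\lambda2\sum_{j=1}^ds_j^2+\sum_{j=1}^dQ\bigl(s_{d+j},\langle\nu_j,t\rangle\bigr).
$$
Let $Y$ be spanned by the vectors $(\mathbf e_{d+j},\nu_j)$, where $\mathbf e_k$ is the $k$-th coordinate vector, and let $X=Y^\perp$.

A direction in $Y$ moves the two arguments of each $Q$ by equal amounts. A direction in $X$ moves them by opposite amounts. Hence the curvature of $F$ is at most $-m+2\beta=-1$ along $Y$, and at least $-m-2\beta\ge-\ell$ along $X$. Its gradient is Lipschitz with constant $2m+2\beta\le3$.

Every translate of $Y$ contains a point with $s_{d+1}=\dots=s_{2d}=0$. Thus $F_*\ge-\beta/2-dme^{2K}$. Since $|F(0)|$ and $\|\nabla F(0)\|$ are at most $\beta/2$, we have
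$$
F\in\mathcal H(3,\ell,1,\Delta),\qquad \Delta=1+2de^{2K}.
$$

**Step 3: Hiding the split.** If $t$ is orthogonal to every $\nu_j$, then $\nabla_tF(s,t)=0$, and neither $F(s,t)$ nor $\nabla_sF(s,t)$ depends on the $\nu_j$. Answer the algorithm's first $N$ queries using these formulas. Each answer costs one evaluation of $(f,\nabla f)$.

Afterwards, choose the $\nu_j$ orthogonal to the $t$-components of all these queries and of the output, if one has been produced. The dimension permits this, and every answer is then correct for the resulting $F$. Thus an algorithm that always succeeds within $N$ queries returns an $\epsilon$-game-stationary point $(s,t)$ with $t\perp\nu_j$ for all $j$.

**Step 4: Recovering a solution.** At this point, with $p=\tau(s)$, each coordinate satisfies
$$
\Bigl|\frac\beta2\tau'(s_j)\,q_j(p)+\varphi_j(s_j)\Bigr|\le\frac\lambda2. \tag{20}
$$
Here $\varphi_j(s)=\lambda s$ for $j\le d$. For $j>d$,
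$$
\varphi_j(s)=-\partial_sQ(s,0)=s\Bigl(a(|s|)+\frac{|s|}2a'(|s|)\Bigr).
$$
In both cases $\varphi_j(s)=\lambda s$ for $|s|\le1$, and $|\varphi_j(s)|\ge\lambda$ for $|s|\ge1$. Since $\tau'$ vanishes for $|s|\ge1$, inequality (20) forces
$$
|s_j|<1,\qquad \tau'(s_j)\,|q_j(p)|\le\frac{3\lambda}\beta .
$$

Suppose $q_j(p)<0$. Then (20) also gives $s_j\ge-1/2$. On $[-1/2,1]$ we have $1-\tau\le2\tau'$, so
$$
|q_j(p)|\,(1-p_j)\le\frac{6\lambda}\beta=\epsilon_0 .
$$
If $q_j(p)>0$, the symmetric argument gives $q_j(p)\,p_j\le\epsilon_0$. Hence $p$ satisfies (19).

It follows that $2N\ge2^{d^{b_2}}$, counting values and gradients separately. On the other hand, $\Delta/\epsilon^2\le C_\beta d^{2b_1+1}$, where $C_\beta$ depends only on $\beta$. Taking the largest admissible $d$ proves part (i) for any $c<b_2/(2b_1+1)$. ∎

#### A.5.2 Proof of part (ii)

**Step 1: Two functions that agree to first order on a hyperplane.** Write $z=(s,t)\in\mathbb R\times\mathbb R^{n-1}$. For a unit vector $\nu\in\mathbb R^{n-1}$, put
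$$
r=\langle\nu,t\rangle,\qquad X=\operatorname{span}\{(1,-\nu)\},\qquad Y=X^\perp .
$$
Let $\phi(s)=s-2\min\{s,0\}^2$. Then $\phi'\ge1$, and $-4\le\phi''\le0$ almost everywhere. Define
$$
F_0(z)=\phi(s)-\|t\|^2,\qquad F_1(z)=2\phi(s-r/2)-\phi(s-r)-\|t\|^2 .
$$

Along $Y$ the quantity $s-r$ is constant, and every direction $(\dot s,\dot t)\in Y$ satisfies $|\dot s|\le\|\dot t\|$. Hence both functions are $1$-strongly concave along $Y$. Along $X$ their curvatures are at least $-3$ and $-10$, respectively. Both have $12$-Lipschitz gradients.

The difference $E=F_1-F_0$ and its gradient vanish on $\{r=0\}$. Thus $|E|\le Cr^2$ and $\|\nabla E\|\le C|r|$.

**Step 2: Confining the difference to a cone.** For $K\ge1$, set
$$
b(z)=1-\chi\Bigl(\frac1K\ln\frac{\|z\|}{|r|}\Bigr),\qquad F_\nu=F_0+bE,
$$
with $b=0$ when $r=0$. Then $b$ vanishes where $|r|\le e^{-K}\|z\|$. Elsewhere,
$$
\|\nabla b\|\le\frac C{K|r|},\qquad \|\nabla^2b\|\le\frac C{Kr^2}.
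$$
Consequently $F_\nu$ is continuously differentiable, with $F_\nu(0)=0$ and $\nabla F_\nu(0)=\nabla F_0(0)=(1,0)$. Its gradient is locally Lipschitz away from the origin, and almost everywhere
$$
\bigl\|\nabla^2F_\nu-(1-b)\nabla^2F_0-b\nabla^2F_1\bigr\|\le C/K .
$$
Fix $K$ so that the right side is at most $1/12$. The curvature conditions of Assumption 3 then hold with $\mu=11/12$, $\ell=11\mu$ and $L=14\mu$.

**Step 3: The minimax value.** The translates of $Y$ are the sets $\{s-r=\xi\}$ with $\xi\in\mathbb R$. If $\xi\ge0$, this set contains $(\xi,0)$, where $F_\nu=\xi\ge0$. If $\xi<0$, it contains $(0,-\xi\nu)$. At that point $b=1$ and
$$
F_\nu=2\phi(\xi/2)-\phi(\xi)-\xi^2=0 .
$$
Hence $F_*\ge0$, and we may take $\Delta=1/\mu$. With $\epsilon=1/2$, this gives $\mu\Delta=4\epsilon^2$.

**Step 4: Indistinguishability.** Draw $\nu$ uniformly from the unit sphere. Fix the algorithm's random seed and run it on $F_0$, which does not depend on $\nu$. Consider its at most $N$ queries together with its output.

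By the standard spherical cap bound, each nonzero point among them satisfies $|r|\ge e^{-K}\|z\|$ with probability at most
$$
2\exp\bigl(-(n-1)e^{-2K}/2\bigr).
$$
If none does, the run on $F_\nu$ is identical to the run on $F_0$. The gradient at the output then has norm at least $\phi'\ge1>\epsilon$, so the algorithm fails. A union bound, followed by averaging over the seed, proves part (ii). ∎
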